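\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Fixed Routes Match Every Version Age under Contact Mobility at a Constant Times the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gossip networks with contact mobility, where pairs of nodes meet at Poisson times and both leave with the newer information. Any number of nodes may be sources, each pair has its own price per meeting, and all meetings are paid for. Such a network benefits from having many routes, since a node is served by whichever happens to be fastest. It is shown that this diversity is worth at most a universal constant factor in mobility cost. For any prices and meeting rates there are other rates, costing at most a constant times as much, under which one fixed route per pair gives every node an average version age no larger than before, for all sources simultaneously. For a single source, we then determine the optimal trade-off between age and cost up to universal constants, both for weighted sums of ages and for the worst node. It is given by a majorizing measure integral. Finally, we show that the two-way nature of a contact is essential: with one-way links whose prices depend on the direction, fixed routes can cost $\Omega(\ln n)$ times as much in a network of $n$ nodes.
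\end{abstract}

\section{Introduction}

When information is carried by vehicles or robots, freshness is bought with travel. A standard measure of freshness in such distributed systems is the Version Age-of-Information (VAoI), the number of versions by which a node lags behind a source. It was introduced for gossip networks in \cite{yates}, and was related exactly to first passage percolation in \cite{mm}. Nodes that swap positions are considered in \cite{su}.

Hasan and Arafa \cite{ha} introduce \emph{contact mobility}, in which two nodes meet and both keep the newer version. They also charge for mobility. For a single source and a uniform meeting pattern, they minimize an upper bound on a weighted sum of age and cost over one rate parameter. Their later work \cite{ha2} optimizes costly sampling and transmission in a fully connected network. In both works the pattern of who communicates with whom is given.

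Once meetings have prices, the pattern becomes a design choice. A budget can be spread over many pairs, so that a node profits from whichever chain of meetings occurs first. It can also be concentrated on a few planned routes. With several sources, the first option looks especially attractive, since the same meetings serve all sources in all directions. This leads to the following question: \emph{how much more does it cost to keep every node equally fresh about every source, if information may only follow routes that are fixed in advance?}

We show that the answer is a universal constant factor, for arbitrary prices per meeting and with no free links. The guarantee holds for each pair of nodes separately, and one set of rates works for all pairs. It therefore covers every objective that is monotone in the average ages. For one source, we use it to solve the mobility cost problem over all meeting patterns, up to constants. We also show that the guarantee fails for one-way links with direction-dependent prices.

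The closest general tool we know is the bound of Lyons, Pemantle and Peres \cite{lpp}, by which a mean passage time is at least an effective resistance. Section~\ref{sec:cost} shows that it loses a factor $\ln n$ on the planar grid. Optimizing over fixed routes alone is a buy-at-bulk problem with square-root cost \cite{aa,gmm,gp}. Those works compare fixed routings with each other, whereas our benchmark takes the fastest route in every realization. The techniques that we borrow are credited in the Appendix.

\section{System Model}

The set of nodes is $V=\{0\}\cup\mathcal N$, where $\mathcal N=\{1,\dots,n\}$. The pairs that are able to meet form a connected graph on $V$. Full mobility, as in \cite{ha}, is the complete graph. Pair $f$ meets according to a Poisson process of rate $\lambda_f\ge0$ and pays a price $c_f>0$ per meeting. The \emph{mobility cost} of the rate vector $\lambda$ is
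\begin{equation}
C(\lambda)=\sum_f c_f\lambda_f .
\end{equation}
We assume that the pairs with positive rates connect $V$.

Every node may be a source, generating new versions of its own status as a Poisson process of rate $\lambda_e$. All processes are independent. When two nodes meet, both keep the newer of their two versions of each source. Let $\tilde v_{xy}(\lambda)$ be the steady-state average number of versions by which node $x$ lags behind source $y$. When node $0$ is the only source of interest we write $\tilde v_x=\tilde v_{x0}$.

Now suppose that the versions of $y$ may reach $x$ only along one path, chosen in advance. Each pair $f$ on the path adds $\lambda_e/\lambda_f$ to the age. The best such path gives the \emph{fixed-route age}
\begin{equation}
\tilde u_{xy}(\lambda)=\min_{P:\,y\to x}\ \sum_{f\in P}\frac{\lambda_e}{\lambda_f}\ \ge\ \tilde v_{xy}(\lambda).
\end{equation}

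With one source, the direct updates and gossip links of \cite{ha} fit into this model if they are also paid for and gossip has the same price in both directions. One takes $c_f$ to be the cheapest way of sending over $f$. Indeed, turning a link into a contact increases no age, and the best fixed routes from one source use each pair in only one direction. Links that are free, or whose rates cannot be changed, are not covered.

We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Percolation Framework \& Main Results}

Give each pair an independent exponential time $\xi_f$ of rate $\lambda_f$. Let $T(x,y)$ be the least total time of a path from $x$ to $y$. By memorylessness, the mean passage times from sets of nodes to $y$, multiplied by $\lambda_e$, satisfy the recursion in \cite[Proposition~1]{ha}. Hence, as in \cite{mm},
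\begin{equation}\label{eq:fpp}
\tilde v_{xy}(\lambda)=\lambda_e\,\E T(x,y).
\end{equation}
Thus $\tilde v$ is an expected minimum and $\tilde u$ is a minimum of expectations. At the same rates they can be far apart. If $x$ and $y$ are joined by $m$ disjoint two-hop paths with unit rates, then $\tilde u_{xy}=2\lambda_e$, while $\tilde v_{xy}\asymp\lambda_e/\sqrt m$. Our main result is that changing the rates closes all such gaps at once.

\begin{theorem}\label{thm:main}
There is a universal constant $K$ such that, for all $n$, all prices and all rates $\lambda$, there are rates $\lambda'$ with $C(\lambda')\le K\,C(\lambda)$ and
\begin{equation}\label{eq:dom}
\tilde u_{xy}(\lambda')\le\tilde v_{xy}(\lambda)\qquad\text{for all }x,y\in V .
\end{equation}
\end{theorem}

Dividing $\lambda'$ by $K$ keeps the original budget and increases no age by more than a factor $K$. For each source, the routes can be taken to form a shortest path tree. The theorem also has a form that involves no prices.

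\begin{corollary}\label{cor:mix}
For every $\lambda$ there is a random rate vector $\lambda'$ that satisfies \eqref{eq:dom} in every realization and has $\E\lambda'_f\le2K\lambda_f$ for every pair $f$.
\end{corollary}

The constant given by our proof is large, and we have not optimized it. It cannot be $1$. Take $n=2$, prices $c_{01}=c_{02}=1$ and $c_{12}=2/5$, and unit rates. The cost is $12/5$ and $\tilde v_1=\tilde v_2=3\lambda_e/4$. Fixed routes with these ages cost at least $8/3$.

The proofs are in the Appendix. The obvious attempt is to sample $\xi$ and set $\lambda'_f=1/\xi_f$. This has infinite expected cost, and it serves each pair only with constant probability. We instead give pair $f$ the length $\sqrt{c_f}$, so that a route of length $r$ and speed $\sigma$ costs $\sigma r$. We first show that the sampled routes needed at all speeds have total expected cost $\lesssim C(\lambda)$. We then replace them by deterministic forests. Finally, we remove the detours in these forests at a constant factor in cost.

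\section{Mobility Cost Optimization}\label{sec:cost}

In this section node $0$ is the only source. Let $d$ be the shortest path metric for the lengths $\ell_f=\sqrt{c_f}$, and let $B(x,r)$ be a closed ball. For positive weights $\mu$ on $\mathcal N$, define
\begin{equation}
I_\mu(x)=\int_0^{d(x,0)}\!\!\frac{dr}{\sqrt{\mu(B(x,r))}},\quad
\Phi(\mu)=\sum_{x\in\mathcal N}\mu_xI_\mu(x).
\end{equation}
Multiplying all rates by a factor multiplies the cost and divides the ages by that factor. The whole trade-off is therefore described by the product of cost and age.

\begin{theorem}\label{thm:formula}
For a single source, all prices and all positive weights $\mu$,
\begin{align}
\inf_\lambda\ C(\lambda)\sum_x\mu_x\tilde v_x(\lambda)&\asymp\lambda_e\,\Phi(\mu)^2,\label{eq:avg}\\
\inf_\lambda\ C(\lambda)\max_x\tilde v_x(\lambda)&\asymp\lambda_e\inf_\nu\max_xI_\nu(x)^2,\label{eq:max}
\end{align}
where $\nu$ ranges over positive probability vectors on $\mathcal N$.
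\end{theorem}

The integral in \eqref{eq:max} is a rooted form of the majorizing measure integral that bounds suprema of random processes with square integrable increments \cite{tal,bed}.

Following \cite{ha}, let $J_\alpha$ be $\alpha$ times the average age of the nodes plus $1-\alpha$ times the cost per node. With unit weights, \eqref{eq:avg} gives the optimum over all meeting patterns:
\begin{equation}
\inf_\lambda J_\alpha\asymp\sqrt{\alpha(1-\alpha)\lambda_e}\;\frac{\Phi(\mathbf 1)}{n}.
\end{equation}

\subsection{Age Scaling with Distance-Dependent Prices}

Let $V$ be a cube in $\mathbb Z^m$, with full mobility and prices $\|x-y\|^\gamma$, where $\gamma>0$. Put $\beta=\min\{\gamma,2\}/m$. Then $d(x,y)$ has order $\|x-y\|^{m\beta/2}$. A ball of radius $r$ holds $\Theta((1+r)^{2/\beta})$ nodes, up to the diameter $\Theta(n^{\beta/2})$. Evaluating $I_{\mathbf 1}$, the least product of age and cost per node is
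\begin{equation}
\begin{cases}
\Theta(\lambda_e),&\beta<1,\\
\Theta(\lambda_e(\ln n)^2),&\beta=1,\\
\Theta(\lambda_e\,n^{\beta-1}),&\beta>1.
\end{cases}
\end{equation}
This holds for both the average and the worst node, with constants depending on $m$ and $\gamma$.

In the plane, prices proportional to distance thus allow bounded age at bounded cost per node, while $\gamma\ge2$ forces the order $(\ln n)^2$. The resistance bound of \cite{lpp} cannot give more than $\ln n$ here, since all resistances of the planar grid with unit conductances are $\mathcal O(\ln n)$.

\subsection{Contact Mobility vs.\ One-Way Gossip}

It is observed in \cite{ha} that contacts act as extra gossip links. They differ from general links in that one payment opens both directions, and Theorem~\ref{thm:main} depends on this.

\begin{proposition}\label{prop:oneway}
For infinitely many $n$ there is a single-source network of priced one-way links, whose reverse links are unavailable, such that fixed routes need $\Omega(\ln n)$ times its cost to match even the sum of its ages.
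\end{proposition}

\section{Conclusion}

We showed that when all contacts are paid for at fixed prices, route diversity saves at most a constant factor in mobility cost, for any number of sources and any requirements on the average ages. For one source this gave the optimal trade-off up to constants. The best value of $K$, which is at least $10/9$, remains open. So does the corresponding statement for every pair when some links are free.

\section*{Appendix}

Appendices A--E prove Theorem~\ref{thm:main} and Corollary~\ref{cor:mix}. Appendices F and G prove Theorem~\ref{thm:formula} and Proposition~\ref{prop:oneway}.

\subsection*{A. Plans and Gates}

Let $X$ be the metric graph in which each available pair $f$ is a segment, or \emph{edge}, of length $\ell_f$. Extend $d$ and the balls to $X$, and write $|F|$ for the length of $F\subseteq X$.

A \emph{plan} is a piecewise constant speed function $w\ge0$ on $X$. Its cost is $\int_Xw$. The \emph{delay} between two points is the least value of $\int1/w$ over paths joining them. To \emph{buy} a path at speed $\sigma$ is to add $\sigma$ to $w$ along it. A plan defines the rates $\lambda'_f=c_f^{-1}\int_fw$. These have the same cost, and $1/\lambda'_f\le\int_f1/w$ by Cauchy--Schwarz. It therefore suffices to find a plan of cost $\lesssim C(\lambda)$ in which all $x,y\in V$ have delay $\lesssim\E T(x,y)$, and then to multiply it by a constant.

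Extend the percolation to $X$ by letting a fraction $\theta$ of edge $f$ take time $\theta\xi_f$. Let $Z(x,r)$ be the least time of a path from $B(x,r)$ to a point at distance $2r$ from $x$, and put
\begin{equation}
\sigma(x,r)=r/\E Z(x,r).
\end{equation}
Since $Z(x,r)\ge r\min_f\xi_f/\ell_f$, we have $\sigma(x,r)\le\bar\sigma:=\sum_f\lambda_f\ell_f$. Fix a power of two $r_0$ so small that
\begin{equation}\label{eq:r0}
2r_0\le\min_f\ell_f,\qquad131\,r_0\,\bar\sigma\,(n+1)\le C(\lambda).
\end{equation}

A \emph{gate} is a pair $(x,r)$ with $x\in V$, $r\ge r_0$ a power of two, and $\sigma(x,r)>0$. We call $r$ its radius and $\sigma(x,r)$ its speed. There are finitely many gates. Below, $\sigma$ ranges over the powers of two that exceed half the smallest speed.

A path from $x$ to $y$ crosses the annuli around $x$ one after another. Hence
\begin{equation}\label{eq:chain}
\sum_{r:\ 2r\le d(x,y)}\frac r{\sigma(x,r)}\le\E T(x,y),
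\end{equation}
where $r\ge r_0$ runs over powers of two.

The coordinatewise minimum of $k$ independent copies of $\xi$ has the law of $\xi/k$. As $Z=Z(x,r)$ is monotone and homogeneous in $\xi$, this gives $\Prob(Z>kt)\le\Prob(Z>t)^k$. Summing over $k\ge0$ yields
\begin{equation}\label{eq:small}
\Prob(Z\le t)\le t/\E Z .
\end{equation}

\subsection*{B. Random Routes at All Speeds}

A \emph{skeleton} is a finite union of closed segments of $X$. It \emph{serves} the gate $(x,r)$ if it contains a path inside $B(x,5r)$ whose ends are at distance $r/2$.

\begin{lemma}\label{lem:random}
There are random skeletons $F_\sigma$ such that each gate of speed at least $\sigma$ is served by $F_\sigma$ with probability at least $1/2$, and $\sum_\sigma\sigma\,\E|F_\sigma|\lesssim C(\lambda)$.
\end{lemma}

\begin{proof}
We build $F_\sigma$ from $F_{Q\sigma}$, where $Q\ge2$ is a power of two chosen at the end. No implied constant depends on $Q$. The final absorption is in the manner of the good-$\lambda$ inequalities of Burkholder and Gundy. If no gate has speed at least $\sigma$, let $F_\sigma$ be empty.

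\emph{Step 1: long edges.} Call $f$ \emph{long} for radius $r$ if $\ell_f>r/100$, and \emph{short} otherwise. Let $\Lambda(x,r)$ be the sum of $\lambda_f\ell_f$ over long edges with an endpoint in $B(x,2r)$. A gate is \emph{heavy} for $\sigma$ if $\Lambda(x,r)\ge\sigma/80$.

For each $r$, scan the gates of radius $r$ by decreasing $\Lambda$. Keep a gate if its center is more than $4r$ from all centers kept so far. Let $H_\sigma$ consist of one shortest path of length $r/2$ from the center of each kept heavy gate. Every heavy gate is within $4r$ of a kept heavy gate, so $H_\sigma$ serves it. For a given $r$, an edge contributes to $\Lambda$ for at most two kept gates. Thus
\begin{equation}\label{eq:heavy}
\sum_\sigma\sigma|H_\sigma|\lesssim\sum_f\lambda_f\ell_f\sum_{r<100\ell_f}r\lesssim C(\lambda).
\end{equation}

\emph{Step 2: quick edges.} Let $s_f\in[\ell_f,2\ell_f)$ be a power of two. For an endpoint $y$ of $f$, put $\sigma_{f,y}=\sigma(y,s_f)$. Let $Y_{f,y}$ be $Z(y,s_f)$ computed with $\xi_f=\infty$. Call $(f,y)$ \emph{quick} if both $\xi_f$ and $Y_{f,y}$ are at most $400\ell_f/\sigma$. These two variables are independent, and $Y_{f,y}\ge Z(y,s_f)$. By \eqref{eq:small},
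\begin{equation}
\Prob\big((f,y)\text{ is quick}\big)\lesssim\frac{\lambda_f\ell_f}\sigma\min\Big\{1,\frac{\sigma_{f,y}}\sigma\Big\}.
\end{equation}
Let $E_\sigma$ be the union of the edges $f$ having a quick pair $(f,y)$ with $\sigma_{f,y}<Q\sigma$. Summing over $\sigma>\sigma_{f,y}/Q$ gives
\begin{equation}\label{eq:quick}
\sum_\sigma\sigma\,\E|E_\sigma|\lesssim C(\lambda)\ln Q .
\end{equation}

\emph{Step 3: one gate.} Take $F_{Q\sigma}$ independent of $\xi$, and put $M=E_\sigma\cup F_{Q\sigma}$. Let $(x,r)$ be a gate of speed at least $\sigma$ that is not heavy. We claim that with probability at least $1/12$ there is a connected skeleton $\Gamma$ with
\begin{equation}\label{eq:dense}
\Gamma\subseteq B(x,3r),\quad\operatorname{diam}\Gamma\ge r,\quad|\Gamma|\lesssim|\Gamma\cap M| .
\end{equation}

By Markov's inequality, $Z(x,r)\le2r/\sigma$ with probability at least $1/2$. The probability that some edge counted in $\Lambda(x,r)$ has $\xi_f\le20\ell_f/\sigma$ is at most $1/4$. So with probability at least $1/4$ there is a simple path $\gamma\subseteq B(x,2r)$ of time at most $2r/\sigma$, with ends at distance at least $r$, that has length at most $r/10$ on long edges. Condition on such a $\xi$.

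The path consists of \emph{pieces}, which are full edges except possibly the first and the last. For a full short edge $f$ of $\gamma$, let $y$ be its later endpoint. Call $f$ \emph{inherited} if $(f,y)$ is quick and $\sigma_{f,y}\ge Q\sigma$.

Scan the gates $(y,s_f)$ of the inherited edges by decreasing radius. Select a gate if its ball $B(y,5s_f)$ is disjoint from those of the gates already selected. Each inherited edge lies in $B(y',11s')$ for some selected gate $(y',s')$. Assign it to one such gate.

We now sweep along $\gamma$ and build a walk between its ends. The next piece $f$ is treated as follows.
\begin{enumerate}
\item If it is partial or long, copy it. Such pieces have total length at most $r/10+r/50$.
\item Otherwise, if $(f,y)$ is not quick, follow $\gamma$ from $y$ through as many whole pieces as stay at distance less than $2s_f$ from $y$. Jump from the start of $f$ to the point reached, by a shortest path. Its length is at most $5\ell_f$.
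\item If $(f,y)$ is quick and $f$ is not inherited, copy it. It belongs to $E_\sigma$.
\item If $f$ is inherited and assigned to $(y',s')$, jump via $y'$ to the end of the last edge assigned to that gate. The jump has length at most $22s'$, and we call the gate \emph{used}. No gate is used twice.
\end{enumerate}

At most one jump of type 2 reaches the end of $\gamma$, and it has length at most $r/20$. For any other such jump, the piece following it reaches distance $2s_f$ from $y$. The skipped pieces, including $f$, together with this following piece then take time at least $\xi_f+Y_{f,y}>400\ell_f/\sigma$. Each piece is counted at most twice in this way. Hence these edges $f$ have total length at most $r/100$, and their jumps have total length at most $r/20$. Types 1 and 2 together contribute less than $r/4$.

Let $L$ be the length copied in type 3, and let $S$ be the sum of the radii of the used gates. The ends of the walk are at distance at least $r$, so $L+22S\ge3r/4$.

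Each used gate is served by $F_{Q\sigma}$ with conditional probability at least $1/2$. Hence, with conditional probability at least $1/3$, the radii of the served ones sum to at least $S/4$. Attach their serving paths to the walk by connectors of length at most $5s'$, and call the result $\Gamma$. The serving paths lie in disjoint balls, so
\begin{equation}
|\Gamma\cap M|\ge\max\{L,S/8\},\quad|\Gamma\setminus M|\le27S+r/4 .
\end{equation}
Since every $s'\le r/50$, we also have $\Gamma\subseteq B(x,3r)$. This proves \eqref{eq:dense}.

\emph{Step 4: all gates.} Scan the gates for which Step 3 succeeds by decreasing radius. Keep a set $\Gamma$ if it is disjoint from those kept so far. By \eqref{eq:dense}, the kept sets have total length $\lesssim|M|$. For each successful gate $(x,r)$, some kept set of diameter at least $r$ meets $B(x,3r)$. That set serves the gate.

Let $F_\sigma$ be the union of $H_\sigma$ and twelve independent copies of this construction. It serves each gate of speed at least $\sigma$ with probability at least $1/2$, and
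\begin{equation}
\E|F_\sigma|\lesssim|H_\sigma|+\E|E_\sigma|+\E|F_{Q\sigma}| .
\end{equation}
By \eqref{eq:heavy} and \eqref{eq:quick}, the finite sum $W=\sum_\sigma\sigma\E|F_\sigma|$ satisfies $W\le K_1(C(\lambda)\ln Q+W/Q)$ for a universal $K_1$. Taking a fixed $Q\ge2K_1$ completes the proof.
\end{proof}

\subsection*{C. From Random Routes to Fixed Forests}

Call two gates \emph{adjacent} if they are $(x,r)$ and $(x,2r)$, or if they are $(x,r)$ and $(y,r)$ with $d(x,y)\le4r$.

We use the Steiner forest theorem of \cite{akr,gw}. Given pairs of vertices, suppose that numbers $z_f\ge0$ sum to at least $1$ over every cut that separates one of the pairs. Then some forest of length at most $2\sum_f\ell_fz_f$ connects all the pairs.

\begin{lemma}\label{lem:anchor}
Each gate $g=(x,r)$ can be given an \emph{anchor} $a(g)\in V\cap B(x,131r)$ so that the following holds. There are deterministic forests $G_\sigma$, with $\sum_\sigma\sigma|G_\sigma|\lesssim C(\lambda)$, such that $G_\sigma$ connects the anchors of any two adjacent gates of speeds at least $\sigma$.
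\end{lemma}

\begin{proof}
For $g=(x_g,r_g)$, let $B_g$, $B'_g$ and $B''_g$ be the balls around $x_g$ of radii $5r_g$, $6r_g$ and $126r_g$.

\emph{Step 1: anchors.} Consider the class of gates with speeds in $[\sigma,2\sigma)$. Let $P_g\subseteq B_g$ be a path by which $F_\sigma$ serves $g$, or the empty set if there is none. Scan the class by increasing radius. If an earlier \emph{seed} $s$ has
\begin{equation}\label{eq:hit}
\Prob(P_g\text{ meets }B''_s)\ge1/100,
\end{equation}
put $a(g)=x_s$. Otherwise declare $g$ a seed and put $a(g)=x_g$, in which case \eqref{eq:hit} holds with $s=g$. In both cases $r_s\le r_g$ and $d(x_g,a(g))\le131r_g$.

\emph{Step 2: the seeds are cheap.} Define the parent of a seed $s$ as the first later seed $g$ for which $B_g$ meets $B'_s$, if there is one. Since $g$ is a seed, $B_g\not\subseteq B''_s$. Hence $6r_s+10r_g>126r_s$. It follows that $r_g>12r_s$ and $B'_s\subseteq B'_g$.

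For a seed $g$, let $U_g$ be $B_g$ minus the balls $B'_s$ of all earlier seeds. The sets $U_g$ are disjoint. Take a point of $B_g\setminus U_g$, and the last seed $s$ before $g$ whose ball $B'_s$ contains it. The parent of $s$ exists and its ball also contains the point, so the parent is $g$. Thus $B_g$ is covered by $U_g$ and the balls $B'_s$ of the children of $g$.

On a nonempty $P_g$, the distance from one end takes every value in $[0,r_g/2]$. A ball $B'_s$ accounts for an interval of values of length at most $12r_s$. It is met by $P_g$ with probability less than $1/100$, because $g$ is a seed. Taking expectations,
\begin{equation}
\frac{r_g}4\le\E|F_\sigma\cap U_g|+\frac{12}{100}\sum_{s\text{ child of }g}r_s .
\end{equation}
Summing over the seeds of the class gives
\begin{equation}\label{eq:seeds}
\sum_{\text{seeds }g}r_g\le8\,\E|F_\sigma| .
\end{equation}

\emph{Step 3: forests.} Fix $\sigma$, and let $F$ be the union of two independent copies of $\bigcup_{\sigma'\ge\sigma}F_{\sigma'}$. Consider two kinds of objects. The first are the components of $F$, weighted by length. The second are the centers of the seeds of all classes $\sigma'\ge\sigma$, weighted by radius.

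Call two objects close if their distance is at most $252$ times the smaller weight. Take a spanning forest of this relation, and add to $F$ a shortest path for each of its links. Root the forest and charge each link to its child. This shows that the added length is at most $252$ times the total weight. By \eqref{eq:seeds}, the resulting set $\hat F$ satisfies
\begin{equation}
\E|\hat F|\lesssim\sum_{\sigma'\ge\sigma}\E|F_{\sigma'}| .
\end{equation}

Let $g,g'$ be adjacent gates of speeds at least $\sigma$, with smaller radius $r$. With probability at least $10^{-4}$, the event in \eqref{eq:hit} occurs for $g$ in the first copy and for $g'$ in the second. The component containing $P_g$ then has length at least $r_g/2\ge r_s/2$, so it is close to the seed of $g$. The same holds for $g'$. These two components are within distance $15r$, so they are equal or close. Hence $\hat F$ connects $a(g)$ and $a(g')$.

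Since anchors are vertices, this connection can be made along full edges. So $z_f=10^4\,\Prob(f\subseteq\hat F)$ satisfies the cut condition, and we obtain $G_\sigma$ with $|G_\sigma|\lesssim\E|\hat F|$. Multiplying by $\sigma$ and summing, Lemma~\ref{lem:random} gives the claim.
\end{proof}

\subsection*{D. Removing Detours}

The next lemma uses the ball growing of Awerbuch \cite{awer}. The freedom to buy higher speeds removes the logarithm that this method usually loses.

\begin{lemma}\label{lem:scale}
For a finite set $Y\subseteq X$ with $k$ points and $r>0$, there is a plan of cost at most $8rk$ in which any two points of $Y$ within distance $r$ have delay at most $6r$.
\end{lemma}

\begin{proof}
Form a graph on $Y$ by joining points within distance $r$. Pick a vertex $v$, and let $b_i$ be the number of vertices within $i$ hops of it. Let $h$ be the first index with $b_{h+1}\le2b_h$. Then $b_i\le2^{i-h}b_h$ for all $i\le h+1$.

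Join each vertex at depth $1\le i\le h+1$ to its breadth-first parent at speed $(3/2)^{h+1-i}$. This costs at most $2rb_h\sum_{j\ge0}(3/4)^j=8rb_h$. Each of these vertices has delay at most $3r$ to $v$. All graph edges that touch the $b_h$ inner vertices are now handled. Delete these vertices and repeat.
\end{proof}

Applying Lemma~\ref{lem:scale} at every scale would be too costly. We pay for each scale by shortening a tree, in the spirit of the potential arguments for light spanners \cite{cw,blw}.

\begin{lemma}\label{lem:tree}
For a tree $G$ of edges of $X$, there is a plan of cost $\lesssim|G|$ in which any two vertices $p,q$ of $G$ have delay $\lesssim d(p,q)$.
\end{lemma}

\begin{proof}
Buy $G$ at speed $1$. We work in stages, with a scale $r$ that starts at the least distance between vertices of $G$ and is multiplied by $5$ after each stage.

We maintain a metric tree $\mathcal T$, initially $G$, with a map into $X$. The distance and the delay between the images of two points are both at most their tree distance $d_{\mathcal T}$. At the start of a stage, each vertex $p$ of $G$ has a \emph{proxy} in $\mathcal T$ within distance $r$ and delay $r$.

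The stage will give delay $\lesssim r$ to all pairs with $d(p,q)\le r$. If $\mathcal T$ has diameter at most $2r$, then all pairs have delay at most $4r$, and we stop. The pairs not handled earlier have $d(p,q)>r/5$, so the delay bound of the lemma follows. Otherwise the stage has three steps.

\emph{Step 1: trimming.} Keep only the midpoints of simple paths of length $2r$ in $\mathcal T$. They form a subtree that is within $r$ of every point of $\mathcal T$. Each of its leaves had a removed path of length $r$ attached to it, and these paths are disjoint. If $\Delta_1$ is the removed length, the new tree therefore has at most $2\Delta_1/r$ leaves and branch points together. Move the proxies to the new tree. They are now within distance and delay $2r$.

\emph{Step 2: buying.} Call $u\in\mathcal T$ \emph{bad} if it has a partner $u'\in\mathcal T$ with $d(u,u')\le5r$ and $d_{\mathcal T}(u,u')>6r$. Let $Y$ be a maximal set of bad points whose tree distances exceed $12r$. Apply Lemma~\ref{lem:scale} to $Y$ with radius $29r$.

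If $d(p,q)\le r$, the two proxies are within distance $5r$. Either their tree distance is at most $6r$, or both are bad. In the second case they are within tree distance $12r$ of two points of $Y$, and those points are within distance $29r$ of each other. In both cases the delay between $p$ and $q$ is $\lesssim r$.

\emph{Step 3: shortening.} The closed tree balls of radius $6r$ around the points of $Y$ are disjoint. At most $2\Delta_1/r$ of them contain a leaf or a branch point. The others are intervals of length $12r$. Let $Y_0$ be the set of their centers, and fix a partner for each.

A partner lies outside its own interval and in at most one other. Mark each point of $Y_0$ independently with probability $1/2$, and retain the marked points whose partners lie in no marked interval. Some outcome retains a set $Y_1$ with $\#Y_1\ge\#Y_0/4$.

For each $u\in Y_1$, add an edge of length $5r$ from $u$ to its partner. Map it onto a shortest path, bought at speed $1$. The resulting graph has $\#Y_1$ independent cycles. Every cycle uses a new edge at some $u\in Y_1$. No other new edge ends in the interval of $u$, so the cycle traverses one full half of this interval. Delete the interior of that half, which keeps the graph connected.

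After $\#Y_1$ deletions we have a tree again. Its length has dropped by $\Delta_2=(6r-5r)\#Y_1$. Proxies in deleted halves move by at most $3r$, so the invariant holds at scale $5r$.

The stage costs $\lesssim r\,\#Y\le2\Delta_1+4\Delta_2$. The drops in length sum to at most $|G|$ over all stages, and the process stops at the latest when $2r\ge|G|$.
\end{proof}

\subsection*{E. Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mix}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:tree} to each component of each $G_\sigma$, and multiply the resulting speeds by $\sigma$. Also buy a shortest path from each $x\in V$ to $a(x,r_0)$ at speed $\sigma(x,r_0)$. By Lemma~\ref{lem:anchor} and \eqref{eq:r0}, the total cost is $\lesssim C(\lambda)$.

Let $g,g'$ be adjacent gates, and let $\sigma$ be the largest power of two not exceeding either speed. Their anchors lie in one component of $G_\sigma$, at distance $\lesssim r_g$. Their delay is therefore
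\begin{equation}
\lesssim r_g/\sigma\lesssim r_g/\sigma(g)+r_{g'}/\sigma(g').
\end{equation}

Given distinct $x,y\in V$, let $R$ be the power of two with $2R\le d(x,y)<4R$. Go from $x$ to $y$ through the anchors of
\[
(x,r_0),(x,2r_0),\dots,(x,R),(y,R),\dots,(y,r_0).
\]
All of these are gates by \eqref{eq:chain}, and consecutive ones are adjacent. Applying \eqref{eq:chain} at both $x$ and $y$, the total delay is $\lesssim\E T(x,y)$. By Appendix~A and \eqref{eq:fpp}, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Allow only the pairs with $\lambda_f>0$, and let $\mathcal S$ be the set of rate vectors satisfying \eqref{eq:dom}. Suppose that the convex hull of $\mathcal S$ misses the set $\{z:z_f<2K\lambda_f\text{ for all }f\}$. A separating hyperplane then gives a nonzero $c\ge0$ with $c\cdot\lambda'\ge2K\,c\cdot\lambda>0$ for all $\lambda'\in\mathcal S$. Theorem~\ref{thm:main} with the prices $c_f+\epsilon$ contradicts this for small $\epsilon>0$.
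\end{proof}

\subsection*{F. Proof of Theorem~\ref{thm:formula}}

\begin{proof}
\emph{Lower bound in \eqref{eq:avg}.} Take $\lambda'$ from Theorem~\ref{thm:main}, and let $\mathcal T$ be a shortest path tree from $0$ for the lengths $1/\lambda'_f$. Let $m_f$ be the total weight of the nodes below $f$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
K\,C(\lambda)\sum_x\mu_x\tilde v_x\ge\lambda_e\Big(\sum_{f\in\mathcal T}\ell_f\sqrt{m_f}\Big)^2 .
\end{equation}
View $\mathcal T$ as a subset of $X$. Integrating over the points $p$ on the route of $x$,
\begin{equation}
I_\mu(x)\le2\int\mu\big(B(x,2d_{\mathcal T}(x,p))\big)^{-1/2}dp .
\end{equation}
Fix $p$ inside an edge $f$, and order the nodes below it by tree distance from $p$. The ball of the $i$th node contains the first $i$ nodes, and
\[
\sum_i\mu_i(\mu_1+\dots+\mu_i)^{-1/2}\le2\sqrt{m_f}.
\]
Hence $\Phi(\mu)\le4\sum_{f\in\mathcal T}\ell_f\sqrt{m_f}$, and \eqref{eq:cs} gives the bound.

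\emph{Upper bounds.} We construct a plan of cost $\lesssim\Phi(\mu)$ in which each $x$ has delay $\lesssim I_\mu(x)$ to the source. This gives both upper bounds, since $\Phi(\nu)\le\max_xI_\nu(x)$ for a probability vector $\nu$. The hubs are layered as in \cite{gmm}, with radii as in \cite{bed}.

For $j\in\mathbb Z$, let $r_j(x)$ be the least $r\ge0$ such that $B(x,r)$ contains the source or has weight at least $16^j$. It is $1$-Lipschitz in $x$ and nondecreasing in $j$, and
\begin{equation}\label{eq:radii}
\sum_j4^{-j}r_j(x)\le\tfrac43I_\mu(x).
\end{equation}
Start with $N_j=\{0\}$ and scan the nodes by increasing $r_j$. Add $x$ to $N_j$ if no present member is within $4r_j(x)$ of it. Then $d(x,N_j)\le4r_j(x)$ for all $x$. Also, $N_j=V$ for small $j$ and $N_j=\{0\}$ for large $j$. Join each $y\in N_j$ to a nearest member of $N_{j+1}$ at speed $4^j$.

Follow these links from $x$, and let $D_j$ be the length traveled on reaching $N_j$. Then $D_{j+1}\le2D_j+4r_{j+1}(x)$, so $\sum_j4^{-j}D_j\le8\sum_j4^{-j}r_j(x)$. The delay of $x$ is at most $\sum_j4^{-j}D_{j+1}$, which is $\lesssim I_\mu(x)$ by \eqref{eq:radii}.

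For the cost, the balls $B(y,r_j(y))$ with $y\in N_j\setminus\{0\}$ are disjoint and have weight at least $16^j$. Every node $z$ in such a ball has $r_j(z)\ge3r_j(y)/4$. Otherwise, a member chosen before $y$ would lie within $4r_j(z)$ of $z$, and so within $4r_j(y)$ of $y$. Hence $r_{j+1}(y)\le3r_{j+1}(z)$. The link of $y$ costs at most $4^{j+1}r_{j+1}(y)$, which is $\lesssim4^{-j}\sum_z\mu_zr_{j+1}(z)$ with $z$ ranging over its ball. By \eqref{eq:radii}, the total is $\lesssim\Phi(\mu)$.

\emph{Lower bound in \eqref{eq:max}.} We equalize the integrals, as is classical for majorizing measures. On the closed probability simplex, $I_\nu(x)$ is lower semicontinuous in $\nu$. The function $\Phi$ is continuous, because $\nu_xI_\nu(x)\le\sqrt{\nu_x}\,d(x,0)$, where a term with $\nu_x=0$ is read as zero.

The sets $A_x=\{\nu:I_\nu(x)\le\Phi(\nu)\}$ are therefore closed. Each $\nu$ lies in $A_x$ for some $x$ in its support. By the Knaster--Kuratowski--Mazurkiewicz lemma, these sets have a common point $\nu$. It is positive, since all $I_\nu(x)$ are finite. As $\max_x\tilde v_x\ge\sum_x\nu_x\tilde v_x$ and $\Phi(\nu)\ge\max_xI_\nu(x)$, the bound follows from \eqref{eq:avg}.
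\end{proof}

\subsection*{G. Proof of Proposition~\ref{prop:oneway}}

\begin{proof}
Let $\lambda_e=1$. Take $m=2^L$ relays, each with a link of price $1$ from the source. For $i=1,\dots,L$, split the relays into blocks of size $2^i$, and give each block $4^i$ clients. There are $n=2m^2-m$ nodes besides the source. Each client has a link of price $1/(nm)$ from every relay of its block.

Give the source links rate $1$ and the client links rate $m$. The cost is at most $2m$. By the directed form of \eqref{eq:fpp} \cite{mm}, a client of level $i$ has age at most $2^{-i}+1/m$. The ages thus sum to at most $3mL$.

Now fix routes, and let $k_a$ clients use relay $a$. As in \eqref{eq:cs}, the cost times the sum of the ages is at least $(\sum_a\sqrt{k_a})^2$. By concavity, $\sum_a\sqrt{k_a}$ is minimized when all clients of each block use one relay. In that case at least $m/2^i$ relays have $\sqrt{k_a}\ge2^i$, for each $i$. Hence $\sum_a\sqrt{k_a}\ge mL/2$. Matching the sum of the ages therefore costs at least $mL/12$, which is at least $L/24$ times the original cost.
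\end{proof}

\begin{thebibliography}{99}
\bibitem{yates} R. D. Yates, ``The age of gossip in networks,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{mm} T. J. Maranzatto and M. Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710.
\bibitem{su} A. Srivastava and S. Ulukus, ``Mobility in age-based gossip networks,'' arXiv:2409.18094.
\bibitem{ha} I. Hasan and A. Arafa, ``Version age of information with contact mobility in gossip networks,'' arXiv:2509.15184.
\bibitem{ha2} I. Hasan and A. Arafa, ``Optimal sampling and transmission policy for information freshness in gossip networks,'' arXiv:2611.10952.
\bibitem{lpp} R. Lyons, R. Pemantle, and Y. Peres, ``Resistance bounds for first-passage percolation and maximum flow,'' \emph{J. Combin. Theory Ser. A}, vol. 86, 1999.
\bibitem{aa} B. Awerbuch and Y. Azar, ``Buy-at-bulk network design,'' in \emph{Proc. IEEE FOCS}, 1997.
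\bibitem{gmm} S. Guha, A. Meyerson, and K. Munagala, ``A constant factor approximation for the single sink edge installation problem,'' in \emph{Proc. ACM STOC}, 2001.
\bibitem{gp} A. Goel and I. Post, ``One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk,'' \emph{Theory Comput.}, vol. 8, 2012.
\bibitem{tal} M. Talagrand, ``Sample boundedness of stochastic processes under increment conditions,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{bed} W. Bednorz, ``A theorem on majorizing measures,'' \emph{Ann. Probab.}, vol. 34, 2006.
\bibitem{akr} A. Agrawal, P. Klein, and R. Ravi, ``When trees collide: An approximation algorithm for the generalized Steiner problem on networks,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{gw} M. X. Goemans and D. P. Williamson, ``A general approximation technique for constrained forest problems,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
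\bibitem{awer} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol. 32, 1985.
\bibitem{cw} S. Chechik and C. Wulff-Nilsen, ``Near-optimal light spanners,'' in \emph{Proc. ACM-SIAM SODA}, 2016.
\bibitem{blw} G. Borradaile, H. Le, and C. Wulff-Nilsen, ``Greedy spanners are optimal in doubling metrics,'' in \emph{Proc. ACM-SIAM SODA}, 2019.
\end{thebibliography}

\end{document}
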